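# The Exact Reward–RoS Frontier of Auto-Bidding with Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

An auto-bidder rarely knows the value of an impression. Han et al. (WWW 2026) bid with a conformal upper bound that exceeds the value by a factor of at most $1+\xi$. They lose this factor both in reward and in the return-on-spend (RoS) constraint. We determine exactly how far their guarantee can be improved. Without value feedback, neither factor can be reduced on its own, even with unlimited calibration data. However, if the budget is slack and the RoS factor is relaxed to $(1+\xi)(1+\delta)$ with $0\le\delta\le\xi$, the best attainable fraction of the offline optimum is exactly

$$\frac{(1+\sqrt{\delta\xi})^2}{(1+\delta)(1+\xi)}.$$

For $\delta>0$, a simple online algorithm attains this fraction with no additive RoS violation and with optimal dependence on drift and miscoverage. We also find the exact worth of delayed feedback in second-price auctions with $\xi\le1/2$. If values start to arrive only in the last $\varepsilon$ fraction of the horizon, the best fraction at RoS factor $1+\xi$ is $\min\{1,(1+\sqrt{\varepsilon\xi})^2/(1+\xi)\}$.

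**Keywords:** Auto-bidding, Prediction Intervals, Lower Bounds, Delayed Feedback

## 1 Introduction

Advertisers commonly delegate bidding to an agent that maximizes total value subject to a budget and a RoS target [1]. With known values and i.i.d. auctions, dual mirror descent comes within $O(\sqrt T)$ of the offline optimum over $T$ auctions [6]. In practice values are predicted, and the conversions that would correct the predictions arrive late.

Han et al. [7] address this by bidding with the upper end of a conformal prediction interval. Let $\xi$ be their relative error. Under bounded drift, their algorithm satisfies

$$\mathbb E[\mathrm{Reward}]\ge\frac{\mathbb E[\mathrm{OPT}]}{1+\xi}-O(\sqrt T),\qquad \mathrm{Spend}\le(1+\xi)\,\mathrm{Reward}+O(\sqrt T\log T),\tag{1}$$

where OPT knows the true values. They give no lower bound, so either factor might be an artifact of reducing the calibration data to one quantile. This leads to the following question.

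*Which combinations of reward and RoS can any auto-bidder guarantee when it knows values only through prediction intervals?*

We answer it with matching bounds. The main obstacle is that calibration data describe values given features, but not how values relate to prices. We make three contributions.

(i) We find the exact frontier between reward and RoS for bidders without value feedback (Theorem 1). Guarantee (1) is its endpoint. When the budget is slack, the frontier rises from that endpoint with infinite slope.

(ii) We attain the frontier online with non-identical distributions and imperfect coverage (Theorem 2). We show that the cost of both imperfections is optimal (Theorem 3).

(iii) We quantify value feedback. With a slack budget, prompt feedback removes the reward loss in (1) (Proposition 4). Late feedback obeys a second exact square-root law (Theorem 5).

### 1.1 Related Work

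**Auto-bidding with constraints.** Aggarwal et al. [1] identified the form of optimal bids in truthful auctions. Balseiro et al. [4] analyzed dual mirror descent under budgets, including the drift measure used here. Feng et al. [6] added the RoS constraint. We borrow their exponential dual update, its pathwise analysis, and their idea of bidding safely to build a RoS buffer. These works assume known values.

**Auto-bidding without knowing the values.** Vijayan et al. [10] obtained sublinear regret from immediate feedback, against the best fixed distribution over bids. Hu et al. [8] gave regret and RoS bounds for first-price auctions in which values are learned. Our benchmark, that of [7], sees every realized value, so multiplicative losses are unavoidable. To our knowledge, (1) is the best previous guarantee for prediction intervals against this benchmark, and no matching lower bound was known.

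**Inaccurate value predictions.** The intervals of [7] come from Barber et al. [5]. Shekhar and Howard [9] used conformal scores to certify pacing policies from a finite catalog. Balseiro et al. [3] gave the auctioneer value signals with multiplicative error and bounded welfare and revenue. Our hard instances use adverse selection, which Arnosti et al. [2] studied in ad auction design.

## 2 Problem Setting

### 2.1 Auto-Bidding Problem

Request $t\in[T]$ is $\gamma_t=(z_t,v_t,x_t,p_t)$. It consists of a feature, a value $v_t\in[0,1]$, and allocation and payment functions $x_t,p_t:\mathbb R_{\ge0}\to[0,1]$. Auctions are truthful:

$$p_t(b)\le b\,x_t(b),\qquad b\,x_t(b)-p_t(b)\ge b\,x_t(b')-p_t(b')\quad\text{for all }b,b'.$$

In a second-price auction with price $q\in[0,1]$, a bid $b\ge q$ wins and pays $q$.

The bidder sees $z_t$, bids $b_t$, and then sees $x_t(b_t)$ and $p_t(b_t)$. Write

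$$\mathrm{Reward}=\sum_tv_tx_t(b_t),\qquad\mathrm{Spend}=\sum_tp_t(b_t).$$

Spend may never exceed the budget $B=\rho T$.

For $\beta\ge1$, let $\mathrm{OPT}_\beta$ be the largest reward in hindsight subject to $\mathrm{Spend}\le\mathrm{Reward}$ and $\mathrm{Spend}\le B/\beta$. The benchmark of [7] is $\mathrm{OPT}=\mathrm{OPT}_1$. The parameter $\beta$ measures budget headroom, since $\mathrm{OPT}_\beta=\mathrm{OPT}$ whenever the optimum spends at most $B/\beta$.

### 2.2 Auto-Bidding with Uncertainty

We condition on the historical data, so the upper end of the interval is a fixed function $\hat v_t=\hat v(z_t)\in(0,1]$. Fix $\xi>0$ and put $K=1+\xi$.

**Assumption 1 (Independent Requests).** The requests are independent, with laws $\mathcal P_1,\dots,\mathcal P_T$.

**Assumption 2 (Relative Width).** $\hat v_t\le Kv_t$ for all $t$.

Assumption 2 holds whenever $\xi$ bounds the ratio $\max_t|\hat v_t-v_t|/\min_tv_t$ used in [7]. With $\bar{\mathcal P}=\frac1T\sum_t\mathcal P_t$, define the drift and the miscoverage by

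$$\mathrm{MD}=\sum_td_{\rm TV}(\mathcal P_t,\bar{\mathcal P}),\qquad U=\sum_t\mathbb E(v_t-\hat v_t)^+.$$

An instance is *regular* if it is i.i.d. and $U=0$. An algorithm is *blind* if it observes no values during the horizon, like that of [7]. Our lower bounds allow it to randomize, to see all past prices, and to know the exact law of $(z_t,v_t)$. They therefore hold for any amount of calibration data.

A ratio $r$ is *attainable at RoS factor $\Gamma$* if, for every $\rho>0$, some algorithm satisfies

$$\mathbb E[\mathrm{Reward}]\ge r\,\mathbb E[\mathrm{OPT}_\beta]-o(T),\qquad\mathbb E[\mathrm{Spend}-\Gamma\,\mathrm{Reward}]\le o(T)\tag{2}$$

on each fixed regular instance. Implicit constants may depend on $\xi,\rho,\beta$.

## 3 Main Results

### 3.1 The Frontier Without Value Feedback

Define

$$R(\delta,\xi)=\frac{(1+\sqrt{\delta\xi})^2}{(1+\delta)(1+\xi)}\quad(0\le\delta\le\xi),\qquad R(\delta,\xi)=1\quad(\delta>\xi).$$

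**Theorem 1.** *The largest ratio attainable by blind algorithms at RoS factor $\Gamma$ is $0$ if $\Gamma<1+\xi$. If $\Gamma=(1+\xi)(1+\delta)$ with $\delta\ge0$, it is*

$$\min\Big\{R(\delta,\xi),\ \frac{\beta}{1+\xi}\Big\}.$$

*Without a budget constraint, the second term is absent. The hard instances are i.i.d. second-price auctions with one feature and two possible values.*

Appendix A.1 gives the proof. In the hard instances, $\hat v$ is the largest possible value, which is what the conformal procedure of [7] returns given enough data. Their relative error then equals our $\xi$.

Thus both factors in (1) are exact. Any smaller RoS factor rules out every positive reward ratio. At factor $1+\xi$, no blind algorithm beats $1/(1+\xi)$, even with no budget. For $\beta=1$, no relaxation of RoS helps in the worst case over budgets.

With headroom, however, an extra RoS tolerance $\delta$ raises the ratio by a factor $1+2\sqrt{\delta\xi}-O(\delta)$. Matching the offline optimum requires RoS factor exactly $(1+\xi)^2$.

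### 3.2 Online Bidding on the Frontier

Algorithm 1 changes the algorithm of [6, 7] in two ways. It credits each win with $(1+\delta)\hat v_t$, and it switches to a safe bid when the RoS multiplier is large.

> **Algorithm 1: Online Bidding with Inflated Upper Bounds**
>
> **Input:** $\delta\in(0,\xi]$. Put $c=1+\delta$, $\Gamma=Kc$ and $\Lambda=K/\delta$.
>
> **Initialize:** $\lambda_1\in(0,2\Lambda]$, $\mu_1=0$, and a step size $\eta\in(0,1/(2\Gamma)]$.
>
> For $t=1,\dots,T$, as long as the remaining budget is at least $1$:
>
> 1. Bid $b_t=\dfrac{c\lambda_t+\mathbf 1\{\lambda_t<\Lambda\}}{\lambda_t+\mu_t}\,\hat v_t$.
> 2. With credit $s_t=c\hat v_t$, set $g_t=s_tx_t(b_t)-p_t(b_t)$.
> 3. Set $\lambda_{t+1}=\lambda_te^{-\eta g_t}$ and $\mu_{t+1}=\big(\mu_t-(\rho-p_t(b_t))/\sqrt T\big)^+$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 respects the budget, and on every sample path*

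$$\mathrm{Spend}\le\Gamma\,\mathrm{Reward}+\eta^{-1}\ln(2\Lambda/\lambda_1).$$

*For every $\beta\ge1$, with $r=\min\{R(\delta,\xi),\beta/K\}$,*

$$\mathbb E[\mathrm{Reward}]\ge r\,\mathbb E[\mathrm{OPT}_\beta]-\Big(1+\frac1\delta\Big)(\mathrm{MD}+U)-\frac{2\lambda_1}{\eta}-4\eta\Gamma T-O(\sqrt T).$$

*In particular, take $\delta\ge1/T$, $\lambda_1=2\Lambda$ and $\eta=\min\{1/(2\Gamma),(\delta T)^{-1/2}\}$. Then $\mathrm{Spend}\le\Gamma\,\mathrm{Reward}$ always holds, and the additive reward loss is $O\big(\sqrt{T/\delta}+(\mathrm{MD}+U)/\delta\big)$.*

Appendix A.2 gives the proof. The analysis in [7] passes through the optimum for the surrogate values. We compare directly with the true optimum, and assign it its own multiplier, which never exceeds $1/\delta$.

The choice $\delta=T^{-1/2}$, $\lambda_1=1$, $\eta=1/(2\Gamma\sqrt T)$ recovers (1) when $\mathrm{MD}+U=O(1)$.

Theorem 2 also needs less calibration data. Using the largest of $n$ residuals from the same distribution gives $\mathbb E[U]\le T/(n+1)$. For fixed $\delta$, about $\sqrt T$ points per distribution therefore keep the loss at $O(\sqrt T)$. The simultaneous coverage level $1-\alpha$ used in [7] requires about $T/\alpha$ points.

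### 3.3 The Cost of Drift and Miscoverage

**Theorem 3.** *Let $\delta\ge0$, let $\Delta\ge2$ be an even integer, and suppose $\zeta:=\max\{\delta,\Delta/T\}\le1/(2K)$. Suppose a blind algorithm has $\mathbb E[\mathrm{Spend}-K(1+\delta)\mathrm{Reward}]\le V$ on all i.i.d. instances satisfying Assumption 2. Then there is an instance with $\mathrm{MD}\le2\Delta$ and $U=0$, and another with $\mathrm{MD}=0$ and $U\le\Delta$, on each of which*

$$\mathbb E[\mathrm{OPT}_\beta]=\Omega(\Delta/\zeta),\qquad\mathbb E[\mathrm{Reward}]=O(\Delta+V/\zeta).$$

Appendix A.3 gives the proof. When $\delta$, $\Delta/T$ and $V/\Delta$ are below a small constant, the reward falls short of $\mathbb E[\mathrm{OPT}_\beta]/K$ by $\Omega(\min\{T,\Delta/\delta\})$. Taking $V=0$ shows that the term $(\mathrm{MD}+U)/\delta$ in Theorem 2 is optimal.

Taking $\delta=0$ limits extensions of (1). For $\sqrt T\log T\ll\Delta\ll T$, every blind algorithm with the RoS guarantee in (1) has a vanishing reward ratio under drift $2\Delta$.

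### 3.4 Bidding with Value Feedback

#### 3.4.1 Prompt Feedback

**Proposition 4.** *Suppose each request includes a signal $m_t$ with $\mathbb E[v_t\mid z_t,x_t,p_t,m_t]=m_t$, and $m_tx_t(b_t)$ is observed after auction $t$. With credit $s_t=\Gamma m_t$, Theorem 2 holds with $r=\min\{1,\beta/K\}$, the RoS bound now holding in expectation.*

Appendix A.4 gives the proof. One may take $m_t=v_t$. If values are independent of the auction given the feature, one may instead take $m_t=\mathbb E[v_t\mid z_t]$ and use no feedback. The curve $R$ is therefore caused by hidden dependence between values and prices.

#### 3.4.2 Delayed Feedback

Han et al. avoid value feedback because it is delayed. Yet even a delay of almost the whole horizon leaves it useful.

**Theorem 5.** *Consider second-price auctions without a budget. Fix $\varepsilon\in(0,1]$, and suppose the value of each win is revealed $\lceil(1-\varepsilon)T\rceil$ rounds later. For $\xi\le1/2$, the largest ratio attainable at RoS factor $1+\xi$ is*

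$$\min\Big\{1,\ \frac{(1+\sqrt{\varepsilon\xi})^2}{1+\xi}\Big\}.$$

*For every $\xi>0$, no larger ratio is attainable.*

Appendix A.5 gives the proof. For $\xi\le1/2$, the full optimum is thus attainable exactly when $\varepsilon\ge(\sqrt K-1)/(\sqrt K+1)$, a threshold below $\xi/4$. The optimal bidder we construct randomizes its early bids, so that it buys some valuable impressions before learning which prices they carry.

## 4 Numerical Illustration

The table evaluates the formulas of Theorems 1 and 5 without a budget. Its entries are worst-case ratios, not simulation results.

| $\xi$ | Guarantee (1) | Blind, $\delta=0.01$ | Blind, $\delta=0.05$ | Delayed, $\varepsilon=0.01$ | Delayed, $\varepsilon=0.05$ |
|---|---|---|---|---|---|
| 0.2 | 0.833 | 0.901 | 0.960 | 0.910 | 1 |
| 0.5 | 0.667 | 0.757 | 0.852 | 0.764 | 0.894 |

## 5 Conclusion

Bidding with a conformal upper bound is Pareto optimal among blind algorithms, but it occupies the steepest point of the frontier. With a slack budget, a little RoS tolerance or a little late feedback gives a gain of square-root order, and we have determined both gains exactly. We have not determined the delayed frontier for $\xi>1/2$ or $\delta>0$, and we do not claim that the term $\sqrt{T/\delta}$ is optimal.

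## A Proofs of Main Results

Throughout, $c=1+\delta$. For $\lambda>0$, put $\nu(\lambda)=\lambda/(1+\delta\lambda)$ and $\sigma=1+c\lambda$. Then $1+\nu(\lambda)=\sigma/(1+\delta\lambda)$ and $1+\delta\lambda=(1+\delta\sigma)/c$. Hence

$$\inf_{\lambda>0}\frac{1+c\lambda/K}{1+\nu(\lambda)}=\inf_{\sigma>1}\frac{(1+\delta\sigma)(1+\xi/\sigma)}{cK}=R(\delta,\xi).\tag{3}$$

The infimum occurs at $\sigma=\sqrt{\xi/\delta}$ if $0<\delta<\xi$, as $\sigma\to\infty$ if $\delta=0$, and as $\sigma\to1$ if $\delta\ge\xi$.

### A.1 Proof of Theorem 1

**Lemma 6.** *Fix $\rho$, $\beta$, $\delta\ge0$ and $\varepsilon\in[0,1]$. Suppose an algorithm satisfies (2) with $\Gamma=Kc$ on all regular second-price instances, and its first $\lceil(1-\varepsilon)T\rceil$ bids use no value feedback. Then for all $\lambda>0$ and $M\ge\nu:=\nu(\lambda)$,*

$$r(1+\nu)\le1+\frac{(c\lambda+\varepsilon M)(1+\xi\nu/M)}{K}.$$

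*Proof.* Let $a=1/(2+2M)$, and let $h>0$ be small. There is one feature, and $\hat v=h$. Values are *high* ($h$) or *low* ($h/K$). Consider two regular instances, H and L.

| Auction | Probability | Price | Value in H | Value in L |
|---|---|---|---|---|
| free | $a$ | $0$ | high | low |
| marginal | $aM$ | $(c+1/\lambda)h$ | high with probability $\nu/M$ | low |
| expensive | $1/2$ | $1$ | low | high with probability $2a(1+\nu)$ |

The two instances have the same law of prices and the same law of $(z,v)$. The bids and prices of the first $\lceil(1-\varepsilon)T\rceil$ rounds therefore have the same joint law in both.

In L, consider the contribution of a win to $\mathrm{Spend}-\Gamma\,\mathrm{Reward}$. A free win contributes $-ch$, a marginal win contributes $h/\lambda$, and an expensive win contributes at least $1-\Gamma h\ge0$. By (2), the expected number of marginal wins in L is at most $c\lambda aT+o(T)$. In H it is therefore at most $(c\lambda+\varepsilon M)aT+o(T)$.

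A bid is independent of the current price and value. So a marginal win in H has mean value $h(1+\xi\nu/M)/K$. The expected number of expensive wins in H is at most $\mathbb E[\mathrm{Spend}]\le\Gamma hT+o(T)$, and each is worth $h/K$. Thus, in H,

$$\mathbb E[\mathrm{Reward}]\le haT\Big[1+\frac{(c\lambda+\varepsilon M)(1+\xi\nu/M)}K+\frac{ch}a\Big]+o(T).$$

Now let $F$ count the free auctions in H, and let $N$ count the high marginal ones. The price of a high marginal auction exceeds its value by $(\delta+1/\lambda)h=h/\nu$. Buying all free auctions and $\min\{N,\lfloor\nu F\rfloor\}$ high marginal ones therefore meets the RoS constraint. It spends at most $hT\le B/\beta$.

Since $F$ and $N$ are binomial with means $aT$ and $\nu aT$, we get $\mathbb E[\mathrm{OPT}_\beta]\ge haT(1+\nu)-o(T)$. Let $T\to\infty$ and then $h\to0$. ∎

**Step 1. The curve.** Apply Lemma 6 with $\varepsilon=0$ and let $M\to\infty$. By (3), $r\le R(\delta,\xi)$.

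**Step 2. The threshold and the budget cap.** Let every price be $1$ and let $\hat v=1$. The value is $1$ with probability $\pi$ and $1/K$ otherwise. Every algorithm, even one that sees all past values, has

$$\mathbb E[\mathrm{Reward}]=\frac{1+\xi\pi}K\,\mathbb E[\mathrm{Spend}].$$

Meanwhile, $\mathbb E[\mathrm{OPT}_\beta]\ge\min\{\pi,\rho/\beta\}T-o(T)$.

If $\Gamma<K$, choose $\pi>0$ with $\Gamma(1+\xi\pi)<K$. Then (2) forces $\mathbb E[\mathrm{Spend}]=o(T)$, so no positive ratio is attainable.

For any $\Gamma$, choosing $\rho=\beta\pi$ gives $r\le\beta(1+\xi\pi)/K$. Let $\pi\to0$.

**Step 3. Attainability.** Use the last part of Theorem 2. Its parameter is $\min\{\delta,\xi\}$ if $\delta>0$, and $T^{-1/2}$ if $\delta=0$. In the latter case, use $R\ge1/K$. To remove the budget, take $\rho=\beta=K$, so that neither budget can bind. ∎

### A.2 Proof of Theorem 2

Let $\tau$ be the number of rounds played. Payments are at most $1$, so the budget is respected. Abbreviate $x_t=x_t(b_t)$ and $p_t=p_t(b_t)$.

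**Step 1. The RoS bound.** If $\lambda_t\ge\Lambda$, then $b_t\le c\hat v_t\le s_t$, so $g_t\ge0$ and $\lambda_{t+1}\le\lambda_t$. Otherwise $g_t\ge-1$ gives $\lambda_{t+1}\le e^\eta\Lambda\le2\Lambda$. Thus $\lambda_{\tau+1}\le2\Lambda$, and

$$\mathrm{Spend}-\sum_{t\le\tau}s_tx_t=\eta^{-1}\ln(\lambda_{\tau+1}/\lambda_1)\le\eta^{-1}\ln(2\Lambda/\lambda_1).$$

Assumption 2 gives $s_t\le\Gamma v_t$, which proves the bound.

**Step 2. Comparison within one auction.** Define

$$\varphi_t(\nu,\mu)=\sup_b\big[(1+\nu)v_tx_t(b)-(\nu+\mu)p_t(b)\big]\in[0,1+\nu].$$

Put $\nu_t=\nu(\lambda_t)$ if $\lambda_t<\Lambda$, and $\nu_t=1/\delta$ otherwise. In both cases $\nu_t\le\min\{\lambda_t,1/\delta\}$. We claim that

$$v_tx_t+\frac{\lambda_tg_t-\mu_tp_t}K\ge r\varphi_t(\nu_t,\mu_t)-\Big(1+\frac1\delta\Big)(v_t-\hat v_t)^+.\tag{4}$$

Drop the index $t$. We first check that

$$(1+\nu)\hat v\le(\nu+\mu)b,\qquad r(1+\nu)\le1+c\lambda/K.\tag{5}$$

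- If $\lambda<\Lambda$, then $1+\nu=(1+c\lambda)/(1+\delta\lambda)$ and $\nu+\mu\ge(\lambda+\mu)/(1+\delta\lambda)$. This gives the first inequality, and (3) gives the second.
- If $\lambda\ge\Lambda$, then $1+\nu=c/\delta\le c\lambda/K$ and $\nu+\mu\ge(\lambda+\mu)/(\delta\lambda)$. These give both inequalities.

Let $\tilde v=\min\{v,\hat v\}$ and $\psi=x-p/b\ge0$. The left side of (4) equals $Wx-(\lambda+\mu)p/K$, where $W=v+c\lambda\hat v/K$. Assumption 2 and (5) give

$$W\ge\frac{(1+c\lambda)\hat v}K\ge\frac{(\lambda+\mu)b}K,\qquad W\ge r(1+\nu)\tilde v.\tag{6}$$

So the left side of (4) is at least $W\psi\ge r(1+\nu)\tilde v\psi$.

For any bid $b'$, (5) and truthfulness give

$$(1+\nu)\tilde v\,x(b')-(\nu+\mu)p(b')\le(1+\nu)\tilde v\,\big(x(b')-p(b')/b\big)\le(1+\nu)\tilde v\psi.$$

Hence $\varphi(\nu,\mu)\le(1+\nu)\tilde v\psi+(1+\nu)(v-\hat v)^+$, which proves (4).

**Step 3. The dual updates.** We have $|g_t|\le\Gamma$. Also $\lambda_tg_t\ge-1$, because $p_t\le b_tx_t$ and $b_t\le s_t+1/\lambda_t$. Therefore

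$$\lambda_tg_t^2\le\Gamma\lambda_t|g_t|\le\Gamma(\lambda_tg_t+2).$$

Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we obtain

$$\lambda_{t+1}\le\lambda_t-\eta(1-\eta\Gamma)\lambda_tg_t+2\eta^2\Gamma.$$

Summing and using $\eta\Gamma\le1/2$ gives

$$\sum_{t\le\tau}\lambda_tg_t\le2\lambda_1/\eta+4\eta\Gamma T.\tag{7}$$

For any $\mu\ge0$, telescoping $(\mu_t-\mu)^2$ gives the usual gradient descent bound

$$\sum_{t\le\tau}(\mu_t-\mu)(\rho-p_t)\le\tfrac12\big(\mu^2+\max\{1,\rho\}^2\big)\sqrt T.$$

If $\tau=T$, take $\mu=0$. Otherwise $\mathrm{Spend}>B-1$, and we take $\mu=K/\rho$. In both cases,

$$\sum_{t\le\tau}\mu_t(\rho-p_t)\le-K(T-\tau)+O(\sqrt T).\tag{8}$$

**Step 4. Combining the bounds.** Let $\omega=\mathbb E[\mathrm{OPT}_\beta]/T\le1$. For fixed $\nu,\mu\ge0$, weak duality gives $\mathrm{OPT}_\beta\le\sum_t\varphi_t(\nu,\mu)+\mu B/\beta$. Hence

$$\mathbb E_{\bar{\mathcal P}}\,\varphi(\nu,\mu)+\mu\rho/\beta\ge\omega.$$

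Replacing $\bar{\mathcal P}$ by $\mathcal P_t$ changes the expectation by at most $(1+\nu)\,d_{\rm TV}(\mathcal P_t,\bar{\mathcal P})$.

The past determines $\nu_t$, $\mu_t$ and the event $\{t\le\tau\}$. On that event, (4) and $r/\beta\le1/K$ give

$$\mathbb E\Big[v_tx_t+\frac{\lambda_tg_t+\mu_t(\rho-p_t)}K\,\Big|\,\text{past}\Big]\ge r\omega-\Big(1+\frac1\delta\Big)\big(d_{\rm TV}(\mathcal P_t,\bar{\mathcal P})+\mathbb E(v_t-\hat v_t)^+\big).$$

Sum over $t\le\tau$, take expectations, and apply (7) and (8). Since $r\omega\tau+(T-\tau)\ge r\omega T$, the reward bound follows. The last part of the theorem follows by substitution, using $1/\delta\le\sqrt{T/\delta}$. ∎

### A.3 Proof of Theorem 3

Use one feature and $\hat v=h:=\min\{1/(10K),\rho/(4\beta)\}$. Each auction is, with equal probability, *cheap* with price $(c+\zeta)h$ or *expensive* with price $1$. Let $Z\in\{h,4h\}$ be drawn independently in each round, from a law specified below.

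In instance L, cheap auctions have value $h/K$ and expensive ones have value $Z$. In instance H, these values are exchanged. The law of $(z,v)$ is the same in both.

In L, every win adds at least $\zeta h$ to $\mathrm{Spend}-Kc\,\mathrm{Reward}$. The expected number of wins is therefore at most $V/(\zeta h)$. By blindness, the same holds in H.

In H, a cheap auction costs at most $2\zeta h$ more than its value. Any solution meeting the RoS constraint spends at most $4hT\le B/\beta$.

**Drift.** Take $Z=h$, and set the last $\Delta$ prices in H to zero. Then $U=0$ and $\mathrm{MD}\le2\Delta$. Earlier play is unchanged, so $\mathbb E[\mathrm{Reward}]\le V/\zeta+h\Delta$.

The free auctions provide a surplus of at least $\Delta h/K$. This pays for $\lfloor\Delta/(4K\zeta)\rfloor$ cheap auctions, a number between $1$ and $T/4\le(T-\Delta)/2$. That many are available with probability at least $1/2$. So $\mathbb E[\mathrm{OPT}_\beta]=\Omega(\Delta/\zeta)$.

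**Miscoverage.** Let $Z=4h$ with probability $\Delta/T$. In H we have $\mathrm{MD}=0$, $U\le\Delta$ and $\mathbb E[\mathrm{Reward}]\le4V/\zeta$.

A binomial variable with integer mean has that mean as a median. So, with probability at least $1/2$, at least $\Delta/2$ cheap auctions have value $4h$. With probability at least $1/2$, at least $T/2$ auctions are cheap. Both events are increasing in the independent values of H. By Harris's inequality, they occur together with probability at least $1/4$.

In that case, $\Delta/2$ auctions of value $4h$ provide a surplus of at least $\Delta h$. The optimum can then buy $\lfloor\Delta/(2\zeta)\rfloor\le T/2$ cheap auctions in total, each worth at least $h$. ∎

### A.4 Proof of Proposition 4

Assumption 2 gives $\hat v_t/K\le m_t\le1$, so $c\hat v_t\le s_t\le\Gamma$. Steps 1 and 3 of Appendix A.2 use only these bounds, except for the final inequality $s_t\le\Gamma v_t$ in Step 1. Replace that inequality by

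$$\mathbb E[s_tx_t\mid\text{past}]=\Gamma\,\mathbb E[v_tx_t\mid\text{past}].$$

By the same identity, Step 4 needs (4) only with $\Gamma v_t$ in place of $s_t$. Then $W=(1+c\lambda)v$. Since $v\ge\hat v/K$ and $\nu\le\lambda$, both inequalities in (6) hold for every $r\le1$. The rest is unchanged. ∎

### A.5 Proof of Theorem 5

Put $\kappa=\sqrt{\varepsilon\xi}$.

**Step 1. Impossibility.** An instance with only free auctions gives $r\le1$, which suffices if $\varepsilon>\xi$. Otherwise apply Lemma 6 with $\delta=0$, $\nu=\lambda$ and $M=\lambda\sqrt{\xi/\varepsilon}$. This gives

$$r(1+\lambda)\le1+\lambda(1+\kappa)^2/K.$$

Let $\lambda\to\infty$.

For attainability, we may reduce $\varepsilon$ by postponing the use of feedback. So assume $\kappa\le\sqrt K-1\le\xi/2$, and put $r=(1+\kappa)^2/K\le1$.

**Step 2. A purchase plan.** Let $Q$ be a finite, finitely supported measure on triples $(\hat v,v,q)$ with $\hat v/K\le v\le\hat v$, where $q$ is the price. Assume it has an atom with $q=0$. Set $dG=\hat v\,dQ$ and

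$$y=\frac q{\hat v}-1\ge-1,\qquad e=\frac{Kv}{\hat v}-1\in[0,\xi],\qquad d=\frac{q-v}{\hat v}=y+\frac{\xi-e}K\ge y.$$

If $\int y\,dG\le0$, buying everything meets RoS factor $K$, and we use that plan throughout. Otherwise define

$$A(u)=\begin{cases}1,&u\le0,\\ \min\{1-u/\xi,\ \varepsilon/u\},&0<u\le\xi,\\ 0,&u>\xi,\end{cases}\qquad \bar A(u)=\min\{1,A(u)+\varepsilon\}\,\mathbf 1\{u\le\xi\}.$$

Evaluate both at $u=\nu y-1$, where $\nu>0$ is chosen so that $\int yA\,dG=0$. Such a $\nu$ exists because the integral is continuous in $\nu$, positive for small $\nu$, and negative for large $\nu$. This choice uses no values.

The plan buys the fraction $X=(1-\alpha)A+\alpha\bar A$ of each atom. Here $\alpha$ is the largest number in $[0,1]$ for which

$$\int(Kv-q)X\,dQ=\int(e-y)X\,dG\ge0.\tag{9}$$

The choice $\alpha=0$ is feasible, since $e\ge0$. So either $\alpha=1$ or (9) is an equality.

**Step 3. The reward of the plan.** We prove

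$$\int(1+e)X\,dG\ge\int\Phi\,dG,\qquad\text{where }\Phi=\big(r(1+e)-\nu d\big)^+.\tag{10}$$

Note that $\Phi\le\Psi:=(r(1+e)-1-u)^+$. For $u>\xi$, all of $A$, $X$ and $\Psi$ vanish, so we consider only $u\le\xi$.

*Case 1: $\alpha=1$.* Since $\int(1+u)A\,dG=0$, it suffices to show

$$(1+e)\bar A-(1+u)A\ge\Psi.$$

This is immediate for $u\le0$. For $0<u\le\xi$, we have $uA\le\varepsilon$ and $(1+u)(1-u/\xi)\le1$. Hence $(1+u)A\le\bar A$, and the left side is nonnegative. It remains to show

$$(1+e)(\bar A-r)+(1+u)(1-A)\ge0.$$

This is clear if $\bar A\ge r$. Otherwise $\bar A=A+\varepsilon$ and the worst case is $e=\xi$. Using $uA\le\varepsilon$, the expression is then at least

$$u+\xi A-2\kappa=\min\{\xi,\ u+\kappa^2/u\}-2\kappa\ge0.$$

*Case 2: (9) is an equality.* It suffices to show

$$L:=\Big(1+e+\frac\nu K(e-y)\Big)X\ge\Phi.$$

For $u\le0$, we have $X=1$ and $L\ge0$. Moreover,

$$L-r(1+e)+\nu d=(1-r)(1+e)+\nu\xi(1+y)/K\ge0.$$

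For $0<u\le\xi$, we have $L\ge\big(1+e-(1+u)/K\big)A\ge0$. This lower bound is affine in $e$, while $\Psi$ is convex in $e$ and vanishes at $e=0$. So it is enough to check $e=\xi$, that is,

$$1+u+\Big(\xi+\frac{\xi-u}K\Big)A\ge(1+\kappa)^2.\tag{11}$$

If $A=1-u/\xi$, the left side is at least $K\ge(1+\kappa)^2$. If $A=\varepsilon/u$, it equals

$$1+u+\frac{(1+1/K)\kappa^2}u-\frac\varepsilon K\ \ge\ 1+2\kappa\sqrt{1+1/K}-\frac{\kappa^2}{\xi K}.$$

Thus (11) follows from the following chain, which uses $\xi\le1/2$:

$$\kappa\Big(1+\frac1{\xi K}\Big)\le\frac{\xi+1/K}{1+\sqrt K}\le\frac{1+\xi/3}{2+\xi/3}\le\frac7{13}<2\big(\sqrt{5/3}-1\big)\le2\big(\sqrt{1+1/K}-1\big).$$

This proves (10).

Now let $f\in[0,1]$ be any purchase rule, possibly depending on values, with $\int(v-q)f\,dQ\ge0$. Since $\Phi\ge(r(1+e)-\nu d)f$, inequality (10) gives

$$\int vX\,dQ\ge r\int vf\,dQ.\tag{12}$$

The plan that buys everything also satisfies (12).

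**Step 4. Implementing the plan with bids.** We can write $X=(1-\varepsilon)X_1+\varepsilon X_2$, where

$$X_1=\min\Big\{1,\frac A{1-\varepsilon}\Big\},\qquad X_2=(1-\alpha)\frac{(A-1+\varepsilon)^+}\varepsilon+\alpha\mathbf 1\{u\le\xi\}.$$

Each $X_i$ is a nonincreasing, left-continuous function of $q/\hat v$ that falls from $1$ to $0$. It is therefore the winning probability of a bid $\theta\hat v$, for a suitable random multiplier $\theta$. Only $X_2$ depends on values.

**Step 5. Learning the plan.** Bid $1$ in the first $n=\lceil T^{2/3}\rceil$ auctions, winning all of them. Let $Q$ be their empirical distribution plus a separate atom $(1,1,0)$ of mass $\chi=T^{-1/4}$. Use $X_1$ until their values have arrived, and use $X_2$ afterwards. These two periods have lengths $(1-\varepsilon)T+o(T)$ and $\varepsilon T+o(T)$.

Define

$$f(\hat v,v,q)=\frac1T\sum_t\mathbb P\big(\text{the optimum wins auction }t\mid(\hat v_t,v_t,q_t)=(\hat v,v,q)\big).$$

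Then $\mathbb E[vf]=\mathbb E[\mathrm{OPT}]/T$ and $\mathbb E[(v-q)f]\ge0$.

By Hoeffding's inequality, with probability $1-o(1)$ the empirical means of $vf$ and $(v-q)f$ are within $\chi$ of their expectations. The same holds uniformly in $\theta$ for $v\mathbf 1\{q\le\theta\hat v\}$ and $q\mathbf 1\{q\le\theta\hat v\}$. Indeed, these bounded threshold classes have expected uniform deviation $O(n^{-1/2})=o(\chi)$.

On this event, setting $f=1$ on the extra atom gives $\int(v-q)f\,dQ\ge0$, so (9) and (12) apply. Later requests are independent of the sample. Their expected reward and spend per round therefore match the corresponding integrals under $Q$ up to $O(\chi)$. We conclude that

$$\mathbb E[\mathrm{Reward}]\ge r\,\mathbb E[\mathrm{OPT}]-o(T),\qquad\mathbb E[\mathrm{Spend}-K\,\mathrm{Reward}]\le o(T).\qquad∎$$
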